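\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Pathwise Proof of Practical Convergence of Event-Triggered Active Disturbance Rejection Control for Uncertain Random Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the convergence theorem of Wu, Deng, Zeng, Zhou and Li for event-triggered active disturbance rejection control (ADRC). The plant is lower triangular, has Lipschitz nonlinearities, and is driven by bounded noise and Ornstein--Uhlenbeck colored noise. It\^o's formula and the Lyapunov--Krasovskii functional are replaced by one deterministic small-gain estimate, which holds along every noise path when the feedback gain and the observer gain $r$ are large enough. This estimate yields both the mean square and the almost sure bounds, with the original rates in $r$. The random multiplier in the almost sure bounds is independent of $r$ and grows like $\sqrt{\ln t}$. Finally, an example shows that this growth cannot be reduced. In particular, the almost sure bounds are false if the multiplier is also required to be independent of time.

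\medskip
\noindent\emph{Key words:} Random systems; Active disturbance rejection control; Event-triggering mechanisms; Extended state observer; Small gain.
\end{abstract}

\section{Introduction}

A feedback controller usually has to work with an incomplete model and with disturbances that it cannot measure. Active disturbance rejection control (ADRC), due to Han \cite{Han}, collects these effects in one signal, the total disturbance. An extended state observer (ESO) estimates this signal together with the state, and the controller subtracts the estimate. Convergence of the ESO was studied in \cite{GZ}, and the closed loop under stochastic disturbance in \cite{GWZ}.

When signals travel over a network, event-triggering mechanisms (ETMs) save communication by transmitting a signal only after it has changed enough, see, e.g., \cite{Tab}. An event-triggered ESO for deterministic plants was analyzed in \cite{Huang}. For plants driven by bounded and colored noise, Wu, Deng, Zhou and Zhao \cite{ESO} treated the observer in open loop, assuming moment bounds on the state and the input. Wu, Deng, Zeng, Zhou and Li \cite{W} then closed the loop, with one ETM for the output and another for the control, each with a dwell time. Their Theorem 3.1 states that the state and the scaled estimation error are eventually of order $r^{-1/2}$, in mean square and almost surely, where $r$ is the observer gain.

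Two features make this theorem difficult. The total disturbance depends on the state and is not differentiable in time, and the ETMs do not limit the sampling errors during the dwell times. The proof in \cite{W}, which is the only one known to us, applies It\^o's formula to the total disturbance and partitions the sample space according to the last execution times. It then uses a mean square sampling lemma with six coefficient functions and a Lyapunov--Krasovskii functional with four double integrals. This gives boundedness, and two further Lyapunov estimates give the rates.

In this paper, we prove the theorem one noise path at a time. The main contributions are as follows: a) Under the hypotheses of \cite{W}, and in fact slightly weaker ones, the state and the estimation error are bounded by an explicit average of the noise increments. The proof uses variation of constants and a single absorption step, and needs no preliminary boundedness result; b) The mean square and almost sure bounds both follow by inserting elementary estimates of those increments; c) The time dependence of the almost sure bounds, which \cite{W} leaves implicit, is determined. They hold with an $r$-independent multiplier of order $\sqrt{\ln t}$, and in general with no multiplier of smaller order.

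The ingredients have precedents. The design, the scaled variables and the quadratic Lyapunov function for the plant are taken from \cite{W}. Treating the sampling error as an input and closing the loop by a small-gain argument \cite{JTP} is the method of Karafyllis and Kravaris \cite{KK} for sampled-data observers, and exponential weighting in such arguments is classical \cite{DV}. We avoid differentiating the disturbance by freezing it at the terminal time. This is a form of the device used for H\"older continuous forcing in semigroup theory \cite{Pazy} and for pathwise mild solutions by Pronk and Veraar \cite{PV}. Our estimate of Brownian increments is the usual one behind L\'evy's modulus of continuity \cite{KS}. Deterministic observer estimates are also converted into probabilistic ones, on finite horizons, in \cite{Bar}.

The paper is organized as follows. Section \ref{s2} describes the plant and fixes notation. Section \ref{s3} recalls the controller and states the results. Section \ref{s4} proves the convergence theorem, Section \ref{s5} treats the example, and Section \ref{s6} concludes.

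\section{Problem formulation and preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$, $\bar x_i=(x_1,\dots,x_i)$, $\hat{\bar x}_i=(\hat x_1,\dots,\hat x_i)$, and
\[
\ell(t)=\sqrt{\ln(e+t)} .
\]
Let $B=(B_1,B_2)$ be a standard two-dimensional Brownian motion with respect to a filtration $\{\mathcal F_t\}$ on a complete probability space. The plant, with state $x=(x_1,\dots,x_n)^\top$, is
\begin{equation}\label{plant}
\left\{\begin{aligned}
\dot x_i&=x_{i+1}+g_i(\bar x_i),\qquad 1\le i<n,\\
\dot x_n&=f(t,x,w_1,w_2)+g_n(x)+u,\\
y&=x_1 .
\end{aligned}\right.
\end{equation}
The functions $g_i$ are known and $f$ is unknown. The noise $w=(w_1,w_2)$ consists of the bounded noise $w_1(t)=\psi(t,B_1(t))$ and the colored noise
\begin{equation}\label{OU}
dw_2=-\rho_1w_2\,dt+b\,dB_2,\qquad b=\rho_1\sqrt{2\rho_2},\quad \rho_1,\rho_2>0 .
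\end{equation}
All initial values are deterministic.

For $p>0$ and a locally bounded measurable function $v\ge0$, set
\[
K_pv(t)=\int_0^te^{-p(t-s)}v(s)\,ds .
\]
The operator $K_p$ preserves inequalities, $K_p1\le1/p$, and $K_qv\le K_pv$ for $q\ge p$. Fubini's theorem gives $K_pK_q=(K_p-K_q)/(q-p)$ for $q>p$. Hence
\begin{equation}\label{res}
K_pK_qv\le\frac2q\,K_pv\qquad\text{if } q\ge2p .
\end{equation}

\section{Event-triggered ADRC design and main results}\label{s3}

We recall the design of \cite{W}. The total disturbance is $x_{n+1}(t)=f(t,x(t),w(t))$. For a gain $r\ge1$, the ESO with state $\hat x\in\mathbb R^{n+1}$ is given on $[t_k,t_{k+1})$ by
\begin{equation}\label{eso}
\left\{\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+\lambda_ir^i\,(y(t_k)-\hat x_1)+g_i(\hat{\bar x}_i),\qquad 1\le i<n,\\
\dot{\hat x}_n&=\hat x_{n+1}+\lambda_nr^n\,(y(t_k)-\hat x_1)+g_n(\hat{\bar x}_n)+u,\\
\dot{\hat x}_{n+1}&=\lambda_{n+1}r^{n+1}(y(t_k)-\hat x_1),
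\end{aligned}\right.
\end{equation}
and the control is
\begin{equation}\label{ctrl}
u(t)=\sum_{i=1}^n\theta^{n+1-i}c_i\hat x_i(t_l^*)-\hat x_{n+1}(t_l^*),\qquad t\in[t_l^*,t_{l+1}^*).
\end{equation}
The execution times start from $t_1=t_1^*=0$ and obey, with $\inf\emptyset=\infty$,
\begin{equation}\label{etm}
\begin{aligned}
t_{k+1}&=\inf\big\{t\ge t_k+\tau:\ |y(t)-y(t_k)|\ge\kappa_1r^{-(n+\frac12)}\big\},
&\tau&=\epsilon_1r^{-(2n+\frac32)},\\
t^*_{l+1}&=\inf\Big\{t\ge t^*_l+\upsilon:\ \sum_{i=1}^{n+1}|\hat x_i(t)-\hat x_i(t_l^*)|\ge\kappa_2r^{-\frac12}\Big\},
&\upsilon&=\epsilon_2r^{-\frac{2n+5}3}.
\end{aligned}
\end{equation}
Here $\epsilon_1,\epsilon_2,\kappa_1,\kappa_2>0$ are arbitrary. The coefficients $\lambda_i$ and $c_i$ are such that
\[
H=\begin{pmatrix}-\lambda_1&1&&\\ \vdots&&\ddots&\\ -\lambda_n&&&1\\ -\lambda_{n+1}&0&\cdots&0\end{pmatrix},
\qquad
J=\begin{pmatrix}0&1&&\\ \vdots&&\ddots&\\ 0&&&1\\ c_1&c_2&\cdots&c_n\end{pmatrix}
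\]
are Hurwitz. Let $Q_1>0$ solve $Q_1J+J^\top Q_1=-I$.

\medskip
\noindent{\bf Assumption (A1).} The function $f$ is $C^1$. There are known constants $\alpha_1,\dots,\alpha_4>0$ and continuous functions $\varphi_1,\varphi_2\ge0$ such that, everywhere,
\begin{gather*}
|\partial_tf|\le\alpha_1+\alpha_2\|x\|+\alpha_3|w_2|+\varphi_1(w_1),\\
\sum_{i=1}^n|\partial_{x_i}f|+|\partial_{w_1}f|+|\partial_{w_2}f|\le\alpha_4+\varphi_2(w_1).
\end{gather*}
Each $g_i$ is Lipschitz with constant $L_i$, and $g_i(0)=0$.

\medskip
\noindent{\bf Assumption (A2).} The function $\psi(t,\vartheta)$ is $C^1$, and $|\psi|+|\partial_t\psi|+|\partial_\vartheta\psi|\le\alpha_5$ for a known constant $\alpha_5$.

\medskip
With $L=\sum_{i=1}^nL_i$, the feedback gain is chosen so that
\begin{equation}\label{theta}
\theta\ge1,\qquad\theta>2\lambda_{\max}(Q_1)L .
\end{equation}

\begin{remark}\rm
The hypotheses of \cite[Theorem 3.1]{W} imply ours. They also include bounds on $|f|$ and on second derivatives of $f$ and $\psi$, and a smallness condition on $\upsilon\theta^n$. We do not need to assume these.
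\end{remark}

By \eqref{theta}, and since $H$ is Hurwitz, we can fix $a\in(0,1]$ with
\begin{equation}\label{a}
4a\lambda_{\max}(Q_1)\le\theta-2\lambda_{\max}(Q_1)L,\qquad \sup_{s\ge0}e^{as}\|e^{Hs}\|<\infty .
\end{equation}
The scaled estimation error $z\in\mathbb R^{n+1}$ has components $z_i=r^{n+1-i}(x_i-\hat x_i)$. The noise will enter the estimates only through
\begin{equation}\label{N}
\begin{aligned}
\Delta(s,t)&=\|w(t)-w(s)\|+(t-s)(1+|w_2(s)|),\qquad 0\le s\le t,\\
N_r(t)&=\int_0^\infty ae^{-a\sigma}\Delta(s_\sigma,t)\,d\sigma,\qquad s_\sigma=\max\{t-\sigma/r,0\}.
\end{aligned}
\end{equation}
Thus $N_r(t)$ is an average noise increment over a window of length about $1/r$. The first lemma is deterministic, and the second concerns only the noise.

\begin{lemma}\label{L1}
Assume (A1) and \eqref{theta}, and let $w$ be any continuous path with $|w_1|\le\alpha_5$. For every $r\ge1$ and all initial values, the closed loop \eqref{plant}, \eqref{eso}--\eqref{etm} has a unique global solution. There are constants $r_*$ and $C$, determined by $n$, $\alpha_5$, the bounds in (A1) and the design parameters other than $r$, such that for all $r\ge r_*$ and $t\ge0$,
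\begin{equation}\label{main}
\|x(t)\|+\|z(t)\|\le C\big(Re^{-at}+r^{-1/2}+N_r(t)+K_aN_r(t)\big),
\end{equation}
where $R=\|x(0)\|+\|z(0)\|$.
\end{lemma}

\begin{lemma}\label{L2}
Assume (A2), and let $w$ be the noise of Section \ref{s2}. There are a constant $C$ and an almost surely finite random variable $\Theta_0\ge1$ such that, for all $r\ge1$ and $t\ge0$,
\[
\|N_r(t)\|_{L^2}\le Cr^{-1/2},\qquad N_r(t)\le C\Theta_0\,r^{-1/2}\ell(r+t).
\]
The second bound holds outside one null set that does not depend on $r$ or $t$.
\end{lemma}

\begin{theorem}\label{T}
Assume (A1), (A2) and \eqref{theta}, and let $r_*$ be as in Lemma \ref{L1}. Fix any initial values $x(0)$, $\hat x(0)$, $w_2(0)$ and any $\varepsilon>0$, and put $t_r=r^\varepsilon$. For every $r\ge r_*$ the closed loop has a unique global solution. There are a constant $M$ and an almost surely finite random variable $\Theta>0$, both independent of $r$ and $t$, such that with $M_\omega(t)=\Theta\sqrt{\ln(e+t)}$ the following hold for all $r\ge r_*$ and $t\ge t_r$:
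\begin{align*}
&{\rm(i)}&&\mathbb E|x_i(t)-\hat x_i(t)|^2\le M\,r^{-(2n+3-2i)},&&i=1,\dots,n+1,\\
&{\rm(ii)}&&|x_i(t)-\hat x_i(t)|\le M_\omega(t)\,r^{-(2n+3-2i)/2}\quad\text{a.s.},&&i=1,\dots,n+1,\\
&{\rm(iii)}&&\textstyle\sum_{i=1}^n\mathbb E|x_i(t)|^2\le M/r,\\
&{\rm(iv)}&&|x_i(t)|\le M_\omega(t)\,r^{-1/2}\quad\text{a.s.},&&i=1,\dots,n.
\end{align*}
The null set in (ii) and (iv) is the same for all $r$ and $t$.
\end{theorem}

These three statements are proved in Section \ref{s4}. The next one, proved in Section \ref{s5}, shows that $M_\omega(t)$ has the right order in $t$.

\begin{proposition}\label{P}
Let $f=w_2$, $g_i=0$ and $\psi=0$. For every $n\ge1$, $\theta\ge1$, $r\ge1$ and all initial values, almost surely
\[
\limsup_{t\to\infty}\frac{|x_n(t)|}{\sqrt{\ln t}}>0,\qquad
\limsup_{t\to\infty}\frac{\|z(t)\|}{\sqrt{\ln t}}>0 .
\]
\end{proposition}

\begin{remark}\rm
In \cite[Theorem 3.1]{W}, the multiplier in (ii) and (iv) is written $M_\omega$ and is said to be independent of $r$. Its dependence on $t$ is not discussed. There are two readings.

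If $M_\omega$ may depend on $t$, then Theorem \ref{T} contains the whole of that theorem. This is the reading supported by the proof in \cite{W}, which applies Chebyshev's inequality and the Borel--Cantelli lemma at a fixed pair $(t,r)$. The uniform tail bound obtained there also follows from \eqref{final} below, since $P\{\sqrt r(\|x(t)\|+\|z(t)\|)\ge m\}\le M/m^2$ for all $r\ge r_*$, $t\ge t_r$ and $m>0$.

If one finite $M_\omega$ must serve for all $t\ge t_r$, then (ii) and (iv) are both false, for every choice of $t_r$. Indeed, the plant in Proposition \ref{P} satisfies the assumptions of \cite{W}, and its $x_n$ and $z$ are almost surely unbounded. Letting the null set depend on $t$ makes no difference, because the paths are continuous.
\end{remark}

\section{Proofs of the main results}\label{s4}

\noindent{\bf Proof of Lemma \ref{L1}.}
Between consecutive executions the held values are constant. The closed loop is then an ordinary differential equation that is continuous in $t$ and globally Lipschitz in $(x,\hat x)$. We solve it until one of the two ETMs fires, update the held value, and repeat. At most $2+T/\tau+T/\upsilon$ executions occur in $[0,T]$, so this defines a unique global solution, with $x$ and $\hat x$ piecewise $C^1$.

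Now let $r\ge2$. The letter $C$ denotes constants that depend only on the quantities listed in the lemma.

\medskip
\emph{Step 1: error equations.} For $t\in[t_k,t_{k+1})\cap[t_l^*,t_{l+1}^*)$, define
\[
\varsigma(t)=r^n(y(t_k)-y(t)),\qquad\delta(t)=\hat x(t)-\hat x(t_l^*),\qquad
V=\|x\|+\|z\|+\|\delta\|+|\varsigma| .
\]
The function $V$ is locally bounded. Put $\varrho_i=\theta^{n-i}x_i$ for $i\le n$. Substituting $\hat x_i(t_l^*)=x_i-r^{i-n-1}z_i-\delta_i$ in \eqref{ctrl} and $y(t_k)-\hat x_1=r^{-n}(z_1+\varsigma)$ in \eqref{eso} gives
\begin{align}
\dot\varrho&=\theta J\varrho+G+(0,\dots,0,d)^\top,\label{e1}\\
\dot z_i&=rz_{i+1}-r\lambda_i(z_1+\varsigma)+\Xi_i\quad(i\le n),\qquad
\dot{\hat x}_{n+1}=r\lambda_{n+1}(z_1+\varsigma),\label{e2}
\end{align}
where $G_i=\theta^{n-i}g_i(\bar x_i)$, $\Xi_i=r^{n+1-i}(g_i(\bar x_i)-g_i(\hat{\bar x}_i))$ and
\[
d=z_{n+1}+\delta_{n+1}-\sum_{i=1}^n\theta^{n+1-i}c_i\,(r^{i-n-1}z_i+\delta_i).
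\]
Since $\theta,r\ge1$, we have $\|G\|\le L\|\varrho\|$, $|\Xi_i|\le L_i\|z\|$ and $|d|\le C(\|z\|+\|\delta\|)$. As $\hat x_i=x_i-r^{i-n-1}z_i$ for $i\le n$, it follows that
\begin{equation}\label{speed}
\|\dot x\|\le CV,\qquad\|\dot{\hat x}\|\le CrV .
\end{equation}

\emph{Step 2: sampling errors.} Let $t\in[t_k,t_{k+1})$. If $t\ge t_k+\tau$, the triggering condition fails at $t$, so $|\varsigma(t)|\le\kappa_1r^{-1/2}$. If $t<t_k+\tau$, then $|\varsigma(t)|\le Cr^n\int_{t_k}^tV$ by \eqref{speed}. On this interval of integration $e^{-r^{n+1}(t-s)}\ge e^{-\epsilon_1}$, because $r^{n+1}\tau\le\epsilon_1$. The same argument applies to $\delta$, with $r^2\upsilon\le\epsilon_2$. Therefore
\begin{equation}\label{samp}
|\varsigma|\le C\big(r^{-1/2}+r^nK_{r^{n+1}}V\big),\qquad
\|\delta\|\le C\big(r^{-1/2}+rK_{r^2}V\big).
\end{equation}

\emph{Step 3: the plant.} By \eqref{e1} and \eqref{a}, the function $W=\varrho^\top Q_1\varrho$ satisfies
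\[
\dot W\le-\big(\theta-2\lambda_{\max}(Q_1)L\big)\|\varrho\|^2+C\|\varrho\||d|\le-4aW+C\sqrt W\,|d| .
\]
The norm $\sqrt W$ is locally absolutely continuous, and its derivative vanishes almost everywhere on $\{W=0\}$. Thus $(\sqrt W)'\le-2a\sqrt W+C|d|$ almost everywhere. With
\[
\phi(t)=Re^{-2at}+r^{-1/2}+N_r(t),
\]
integration gives
\begin{equation}\label{x}
\|x\|\le C\big(\phi+K_{2a}(\|z\|+\|\delta\|)\big).
\end{equation}

\emph{Step 4: the observer.} Fix $t$, and freeze the total disturbance at its value at time $t$. That is, for $0\le s\le t$ set
\[
\tilde z(s)=\big(z_1(s),\dots,z_n(s),\,x_{n+1}(t)-\hat x_{n+1}(s)\big)^\top,\qquad
\eta(s)=x_{n+1}(t)-x_{n+1}(s).
\]
Then $\tilde z$ is piecewise $C^1$, $\tilde z(t)=z(t)$, and $z_{n+1}=\tilde z_{n+1}-\eta$. By \eqref{e2},
\[
\frac{d\tilde z}{ds}=rH\tilde z+F,\qquad\|F\|\le C\big(V+r|\varsigma|+r|\eta|\big).
\]
Variation of constants and \eqref{a} give
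\begin{equation}\label{voc}
\|z(t)\|\le C\Big(e^{-art}\|z(0)\|+K_{ar}V(t)+rK_{ar}|\varsigma|(t)+\int_0^\infty ae^{-a\sigma}|\eta(s_\sigma)|\,d\sigma\Big).
\end{equation}
Here we used that the last integral equals $e^{-art}|\eta(0)|+arK_{ar}|\eta|(t)$.

To bound $\eta$, first change the noise argument of $f$ and then the other arguments. By (A1), $|w_1|\le\alpha_5$ and \eqref{speed},
\begin{align*}
|\eta(s)|&\le|f(t,x(t),w(t))-f(t,x(t),w(s))|+\int_s^t\Big|\frac{d}{d\xi}f(\xi,x(\xi),w(s))\Big|\,d\xi\\
&\le C\Big(\Delta(s,t)+\int_s^tV(\xi)\,d\xi\Big).
\end{align*}
Fubini's theorem gives $\int_0^\infty ae^{-a\sigma}\int_{s_\sigma}^tV(\xi)\,d\xi\,d\sigma=K_{ar}V(t)$. So the last term of \eqref{voc} is at most $C(N_r(t)+K_{ar}V(t))$. Also, by \eqref{samp} and \eqref{res}, since $r^{n+1}\ge2ar$,
\[
rK_{ar}|\varsigma|\le C\big(r^{-1/2}+r^{n+1}K_{ar}K_{r^{n+1}}V\big)\le C\big(r^{-1/2}+K_{ar}V\big).
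\]
As $ar\ge2a$, we conclude that
\begin{equation}\label{z}
\|z\|\le C\big(\phi+K_{ar}V\big).
\end{equation}

\emph{Step 5: closing the loop.} Apply $K_a$ to \eqref{samp}, \eqref{z} and \eqref{x}. Using \eqref{res} with $p=a$ and $q=r^{n+1},r^2,ar,2a$, we get
\begin{align*}
K_a\big(|\varsigma|+\|\delta\|+\|z\|\big)&\le C\big(K_a\phi+r^{-1}K_aV\big),\\
K_a\|x\|&\le C\big(K_a\phi+K_a(\|z\|+\|\delta\|)\big).
\end{align*}
Hence $K_aV\le C_*(K_a\phi+r^{-1}K_aV)$ for a constant $C_*$ of the same kind as $C$. Set $r_*=\max\{2,2C_*\}$. Since $K_aV(t)$ is finite, $r\ge r_*$ implies $K_aV\le2C_*K_a\phi$. Now \eqref{x} and \eqref{z} give
\[
\|x\|+\|z\|\le C(\phi+K_aV)\le C(\phi+K_a\phi).
\]
Finally, $K_a\phi(t)\le a^{-1}(Re^{-at}+r^{-1/2})+K_aN_r(t)$, and \eqref{main} follows. \hfill$\Box$

\medskip
In the next two proofs, $C$ may also depend on $\rho_1$, $\rho_2$, $\varepsilon$ and the initial values. It never depends on $r$, $t$ or the sample path.

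\medskip
\noindent{\bf Proof of Lemma \ref{L2}.}
By (A2) and the integral form of \eqref{OU},
\begin{equation}\label{Delta}
\Delta(s,t)\le C\Big(\|B(t)-B(s)\|+\int_s^t\big(1+|w_2(\xi)|+|w_2(s)|\big)\,d\xi\Big).
\end{equation}
Put $\beta=r^{-1/2}(1+r(t-s))$, which is at least $\sqrt{t-s}$ and at least $t-s$. It suffices to show that
\begin{equation}\label{goal}
\|\Delta(s,t)\|_{L^2}\le C\beta,\qquad\Delta(s,t)\le C\Theta_0\,\beta\,\ell(r+t).
\end{equation}
Indeed, $\beta\le r^{-1/2}(1+\sigma)$ at $s=s_\sigma$, and we can integrate in \eqref{N}, using Minkowski's inequality for the $L^2$ bound. The first bound in \eqref{goal} follows from \eqref{Delta}, because $\mathbb E\|B(t)-B(s)\|^2=2(t-s)$ and $\mathbb Ew_2(t)^2\le w_2(0)^2+\rho_1\rho_2$.

For the second, define for integers $m\ge1$ and $k\ge0$
\[
O_{m,k}=\sqrt m\max_{0\le\xi\le1/m}\|B(k/m+\xi)-B(k/m)\| .
\]
By scaling and the reflection principle, $P\{O_{m,k}>c\}\le4e^{-c^2/4}$ for $c>0$. Thus
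\[
\sum_{m,k}P\{O_{m,k}>4\ell(m+k)\}\le4\sum_{m,k}(e+m+k)^{-4}<\infty .
\]
By the Borel--Cantelli lemma, $\Theta_0=1+\sup_{m,k}O_{m,k}/\ell(m+k)$ is almost surely finite. Take $m=\lceil r\rceil\le2r$. The interval $[s,t]$ is covered by at most $m(t-s)+2$ intervals $[k/m,(k+1)/m]$, all with $k\le mt$. Since $e+m+mt\le(e+r+t)^2$, we obtain
\begin{equation}\label{B}
\|B(t)-B(s)\|\le C\Theta_0\,\beta\,\ell(r+t).
\end{equation}
The solution of \eqref{OU} can be written as
\[
w_2(t)=e^{-\rho_1t}\big(w_2(0)+bB_2(t)\big)+b\rho_1\int_0^te^{-\rho_1(t-s)}\big(B_2(t)-B_2(s)\big)\,ds .
\]
So \eqref{B} with $r=1$ gives $|w_2(t)|\le C\Theta_0\,\ell(1+t)$ for all $t$. Inserting this and \eqref{B} in \eqref{Delta} proves the second bound in \eqref{goal}. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T}.}
Apply Lemma \ref{L1} to each noise path. The solution is built by Picard iteration and hitting times of closed sets, so it is a measurable adapted process. For $t\ge r^\varepsilon$ we have
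\[
Re^{-at}\le Cr^ne^{-ar^\varepsilon}\le Cr^{-1/2},\qquad
\ell(r+t)\le\ell(t^{1/\varepsilon}+t)\le C\ell(t).
\]
The bounds of Lemma \ref{L2} also hold for $K_aN_r$, up to a factor $1/a$, by Minkowski's inequality and the monotonicity of $\ell$. Hence \eqref{main} gives, for a constant $M$ and $\Theta=C\Theta_0$,
\begin{equation}\label{final}
\mathbb E\big(\|x(t)\|+\|z(t)\|\big)^2\le\frac Mr,\qquad
\|x(t)\|+\|z(t)\|\le\frac{\Theta\,\ell(t)}{\sqrt r}
\end{equation}
for all $r\ge r_*$ and $t\ge t_r$. The second inequality holds on the single event $\{\Theta_0<\infty\}$. Since $x_i-\hat x_i=r^{-(n+1-i)}z_i$, statements (i)--(iv) follow. \hfill$\Box$

\begin{remark}\rm
The dwell times were used only through $0<\tau\le\epsilon_1r^{-(n+1)}$ and $0<\upsilon\le\epsilon_2r^{-2}$. Theorem \ref{T} therefore holds for all such dwell times, which may be longer than those in \eqref{etm}. For (i) and (iii), the same proof allows $t_r=a^{-1}(n+\frac12)\ln r$.
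\end{remark}

\section{An example}\label{s5}

This section is not needed for Theorem \ref{T}. It treats the chain of integrators with $\dot x_n=w_2+u$. The idea is that the noise occasionally makes a large excursion while the control is held constant.

\medskip
\noindent{\bf Proof of Proposition \ref{P}.}
Fix $r$, put $h=\upsilon/4$, and let
\[
D(t)=\int_t^{t+h}\big(w_2(s+h)-w_2(s)\big)\,ds .
\]
For $s\ge t$ we have $w_2(s)=e^{-\rho_1(s-t)}w_2(t)+b\int_t^se^{-\rho_1(s-\xi)}dB_2(\xi)$. So, given $\mathcal F_t$, the variable $D(t)$ is Gaussian with a deterministic variance $\nu^2$ that does not depend on $t$. Moreover $\nu>0$, since $dB_2(\xi)$ has a positive coefficient in $D(t)$ for $t+h<\xi<t+2h$.

Let $q_k=\frac\nu2\sqrt{\ln k}$ and let $\mathcal N$ be standard normal. Whatever the conditional mean is, for all large $k$ and all $t$,
\[
P\{|D(t)|\ge q_k\mid\mathcal F_t\}\ge P\{\mathcal N\ge\tfrac12\sqrt{\ln k}\}\ge k^{-1/2}.
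\]
The event $A_k=\{|D(k\upsilon)|\ge q_k,\ |D(k\upsilon+2h)|\ge q_k\}$ lies in $\mathcal F_{(k+1)\upsilon}$. Conditioning twice gives $P(A_k\mid\mathcal F_{k\upsilon})\ge1/k$ for large $k$. Hence, for large $m$, the probability that no $A_k$ with $k\ge m$ occurs is at most $\prod_{k\ge m}(1-1/k)=0$. Almost surely, then, infinitely many $A_k$ occur.

Let $I_k=[k\upsilon,(k+1)\upsilon]$. By the dwell time, the interior of $I_k$ contains at most one control update. So $u$ is constant on $(t,t+2h)$ for $t=k\upsilon$ or for $t=k\upsilon+2h$. For that $t$,
\[
D(t)=x_n(t+2h)-2x_n(t+h)+x_n(t).
\]
On $A_k$ it follows that $\max_{I_k}|x_n|\ge q_k/4$. This proves the first assertion.

For the second, note that $\lambda_n>0$, because it is a coefficient of the characteristic polynomial of the Hurwitz matrix $H$. Equations \eqref{e2}, which hold for all $r\ge1$, give with $\Xi_n=0$
\[
\dot{\hat x}_{n+1}=\frac{\lambda_{n+1}}{\lambda_n}\,(rz_{n+1}-\dot z_n).
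\]
Integrating, and using $w_2=z_{n+1}+\hat x_{n+1}$, we get $|w_2(s+h)-w_2(s)|\le C_r\max_{[s,s+h]}\|z\|$ with $C_r$ independent of $s$. On $A_k$ we therefore have $\max_{I_k}\|z\|\ge q_k/(hC_r)$. \hfill$\Box$

\section{Concluding remarks}\label{s6}

In this paper, the convergence theorem of \cite{W} has been derived from a single pathwise inequality. Freezing the total disturbance removes the need to differentiate it, and after exponential averaging every feedback path has gain $O(1/r)$. Under (A1), (A2) and \eqref{theta}, this gives the mean square bounds uniformly for $t\ge t_r$, and the almost sure bounds with a factor $\sqrt{\ln t}$ that cannot be removed in general. Lemma \ref{L1} uses only the continuity of the noise and the bound on $w_1$, so other noise models can be handled by estimating $N_r$. It would be interesting to find a similar argument for the nonlinear event-triggered ESO of \cite{ESO} in closed loop.

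\end{document}
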